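# Learning Social Networks by Shortest Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Angluin, Aspnes and Reyzin that an independent cascade social network on $n$ agents can be learned in polynomial time from $O(n^2)$ exact value injection queries. Our algorithm repeats a single step: it measures the unknown edge that can be tested along the shortest path. It allows cycles and edges of weight 1, and it makes at most $(n-1)^2$ queries. A separate dimension argument shows that this number is exactly optimal for deterministic learners.

*Key words:* exact learning, independent cascade model, value injection queries

## 1. Introduction

A rumor or an infection spreads through a population by passing from one individual to another. The **independent cascade model** [5] describes this by giving each ordered pair of agents a probability of transmission. When these probabilities are hidden, we may try to find them by experiment: we activate some agents, suppress others, and watch one designated output agent.

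Such experiments are called **value injection queries**. Angluin, Aspnes, Chen and Wu [3] introduced them for acyclic boolean circuits, together with the method of observing a wire along a test path. The method was later extended to large alphabets [2] and to probabilistic circuits [1]. Angluin, Aspnes and Reyzin [4] then showed that $O(n^2)$ exact queries suffice for all independent cascade networks. We know of no other proof of their theorem.

Their algorithm arranges the agents in levels by distance to the output and learns the edges that lead up a level. It then returns through the levels from the deepest one, learning level and down edges while growing a "complete set" of agents. The analysis needs an induction for each pass. It also needs an argument about a smallest set of missing edges, to show that the edges never tested are undiscoverable.

We keep three ideas from [4]: the formula for the outcome of a path experiment (their Lemma 3, proved again below), the preference for short test paths (used within each level in their Algorithm 4), and rerouting along edges of weight 1. Our observation is that if we minimize path length over *all* unknown edges at once, then an unknown shortcut of the chosen path would itself have a shorter test. So everything needed to interpret a query is already known when the query is made. This removes the levels, the classification of edges, the two passes and the complete set. Considering one shortest open path then gives behavioral equivalence directly, with no notion of discoverability.

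Section 2 sets out the model. Section 3 proves the theorem from the definitions and then gives a matching lower bound. Section 4 lists open problems.

## 2. Model

We use the model of [4] in its percolation form.

### 2.1. Social Networks

A **social network** $S$ has a set $A$ of $n$ agents, including an **output** $r$. By a **pair** we mean an ordered pair $(u,v)$ of distinct agents with $u\neq r$. Each of the $(n-1)^2$ pairs has a **weight** $p(u,v)\in[0,1]$, and the pairs of positive weight are the **edges**. Paths are directed and do not repeat agents. We omit loops and edges leaving $r$ because they lie on no path to $r$.

### 2.2. Experiments

An **experiment** is a map $e:A\to[0,1]\cup\{*\}$. An agent $w$ is **free** if $e(w)=*$. Otherwise it is **fired** with probability $e(w)$ and **suppressed** with the remaining probability. Each pair $(u,v)$ is **open** with probability $p(u,v)$. All these choices are independent. We discard outcomes of probability zero, so pairs of weight 0 are never open and pairs of weight 1 always are.

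A **live path** is a path of open pairs from a fired agent to $r$ in which every agent after the first is free. It may consist of $r$ alone, if $r$ is fired. We write $S(e)$ for the probability that a live path exists.

### 2.3. The Learning Problem

The learner is given $A$ and $r$. An **exact value injection query** submits an experiment $e$ and receives $S(e)$. The learner must output a network $G$ that is **behaviorally equivalent** to $S$, meaning that $G(e)=S(e)$ for every experiment $e$.

## 3. General Social Networks

The following is Theorem 1 of [4], with an explicit query bound.

**Theorem 1.** *There is a deterministic algorithm that learns every social network on $n$ agents up to behavioral equivalence. It makes at most $(n-1)^2$ exact value injection queries, and its running time is polynomial in the number of queries.*

### 3.1. Probes

Call a pair **known** once the learner has determined its weight, which may be 0. Let $G$ be the network in which known pairs have their true weights and unknown pairs have weight 0.

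A **probe** is a sequence of distinct agents $(u,v_k,\dots,v_0)$, with $k\ge 0$ and $v_0=r$, such that

1. the pair $(u,v_k)$ is unknown;
2. $v_k,\dots,v_0$ is a path in $G$;
3. $G$ has no edge of weight 1 from $u$ to any $v_j$.

A **shortest probe** is one that minimizes $k$ among all probes, over all choices of $u$.

**Lemma 2.** *If $(u,v_k,\dots,v_0)$ is a shortest probe, then*

*(a) for $j<k$, the pair $(u,v_j)$ is known and has weight less than 1;*

*(b) for $j\le i-2$, we have $p(v_i,v_j)=0$.*

*Proof.* (a) If $(u,v_j)$ were unknown, then $(u,v_j,\dots,v_0)$ would be a shorter probe. So it is known, and its weight is less than 1 by condition 3.

(b) No pair $(v_i,v_j)$ with $j\le i-2$ is an edge of $G$, since skipping the agents between $v_i$ and $v_j$ would give a shorter probe. Hence $(v_i,v_j,\dots,v_0)$ satisfies conditions 2 and 3. It is too short to be a probe, so $(v_i,v_j)$ is known. A known pair that is not an edge of $G$ has weight 0. $\square$

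**Lemma 3.** *Let $(u,v_k,\dots,v_0)$ be a shortest probe. Let $e$ fire $u$, leave $v_k,\dots,v_0$ free, and suppress all other agents. Then $p(u,v_k)$ can be computed from $S(e)$ and the known weights.*

*Proof.* A live path must start with an open pair $(u,v_i)$. Consider an outcome in which there is such a pair, and let $i$ be the least such index. By Lemma 2(b), a live path can lower the index by at most one in each step, so it must use all of $(v_i,v_{i-1}),\dots,(v_1,v_0)$. Conversely, if these pairs are open, then $u,v_i,\dots,v_0$ is live. Summing over $i$ gives

$$
S(e)=\sum_{i=0}^{k}c_i\,p(u,v_i),
\qquad\text{where}\quad
c_i=\prod_{j=0}^{i-1}\bigl(1-p(u,v_j)\bigr)\,p(v_{j+1},v_j).
\tag{1}
$$

By Lemma 2(a) and condition 2, every weight in (1) other than $p(u,v_k)$ is known, and $c_k>0$. So we can solve for $p(u,v_k)$. $\square$

### 3.2. Learning with Probes

**Algorithm 1** Learning by Shortest Probes

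```
Mark every pair unknown.
while a probe exists do
    Choose a shortest probe (u, v_k, ..., v_0).
    Query the experiment of Lemma 3 and solve (1) for p(u, v_k).
    Mark (u, v_k) known and record its weight in G.
end while
Output G.
```

Some pairs may still be unknown when the algorithm stops. The next lemma shows that they affect no experiment.

**Lemma 4.** *If no probe exists, then $G$ is behaviorally equivalent to $S$.*

*Proof.* Fix an experiment $e$. Since $G(e)$ is the probability that $S$ has a live path made of known pairs, it suffices to show that, in any outcome, a shortest live path uses only known pairs.

Suppose it does not. Let $(u,v_k)$ be its last unknown pair, and let $v_k,\dots,v_0$ be the rest of the path. The pairs after $(u,v_k)$ are known and open, so they are edges of $G$. Thus $(u,v_k,\dots,v_0)$ satisfies conditions 1 and 2. It is not a probe, so $G$ has an edge $(u,v_j)$ of weight 1, and $j<k$ because $(u,v_k)$ is unknown. This edge is open, and following it gives a shorter live path, a contradiction. $\square$

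*Proof of Theorem 1.* By Lemma 3, each iteration of Algorithm 1 uses one query to find the true weight of a new pair. The algorithm therefore stops after at most $(n-1)^2$ queries, and its output is correct by Lemma 4.

To find a shortest probe starting at a given $u\ne r$, delete from $G$ the agent $u$ and all agents to which $u$ has an edge of weight 1. If $r$ remains, run breadth-first search backward from $r$ to find a nearest agent $v$ with $(u,v)$ unknown, if there is one. Trying every $u$ takes $O(n^3)$ steps, and solving (1) takes $O(n)$ arithmetic operations. The total time is $O(n^5)$. At least $n-1$ queries are made, because every unknown pair $(u,r)$ is a probe, so the time is polynomial in the number of queries. $\square$

We have counted each arithmetic operation as one step. For rational weights the bit complexity is also polynomial in $n$ and their bit length, since every recorded number is a true weight and (1) has polynomial size.

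### 3.3. A Matching $(n-1)^2$ Lower Bound

This subsection is not needed for Theorem 1. The $\Omega(n^2)$ lower bound of [4, Theorem 4] counts networks with weights in $\{0,1\}$ and charges one bit per answer. That argument applies when all injected values are 0 or 1, but fractional values can reveal more. For example, suppose $p(y,r)=1$ and the agents $x_1,x_2,\dots$ have no edges to $r$. Fix $x_i$ to $1-1/q_i$, where $q_i$ is the $i$th prime, leave $y$ and $r$ free, and suppress all other agents. Then $1-S(e)$ is the product of $1/q_i$ over those $i$ with $p(x_i,y)=1$, which identifies all of them.

To cover every experiment, we count dimensions instead. The argument is the smooth version of a standard one for adaptive linear measurements, recalled for example in the introduction of [6].

**Theorem 5.** *A deterministic algorithm that learns every social network on $n$ agents, with real weights, makes at least $(n-1)^2$ exact value injection queries on some target.*

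*Proof.* Let $d=(n-1)^2$, and identify the networks whose weights all lie in $(0,1)$ with the points of $(0,1)^d$. No two of them are behaviorally equivalent. Indeed, fire $u$ and suppress all other agents except $r$. The answer is $p(u,r)$. If one more agent $v$ is left free, the answer is
$$p(u,r)+\bigl(1-p(u,r)\bigr)\,p(u,v)\,p(v,r).$$
These answers determine all the weights.

After $t$ queries, an adversary maintains a nonempty smooth submanifold $M\subseteq(0,1)^d$ of dimension at least $d-t$, all of whose points agree with the answers given so far. Initially $M$ is the whole cube. For the next query $e$, the value $S(e)$ is a polynomial in the weights, and so it is a smooth function on $M$.

If its differential vanishes throughout $M$, the adversary replaces $M$ by one connected component. Otherwise the adversary picks a point where the differential is nonzero. By the implicit function theorem, the level set through that point is locally a submanifold of dimension $\dim M-1$, and this becomes the new $M$. In both cases $S(e)$ is constant on the new $M$, and the adversary answers with that constant.

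If the algorithm stops after fewer than $d$ queries, then $M$ contains two distinct networks, and the output is wrong for at least one of them. $\square$

## 4. Open Problems

Solving (1) requires division by $c_k$, which can be exponentially small. Our algorithm therefore does not settle the question in [4] of learning efficiently when queries return only samples of the output.

Theorem 5 uses dense networks with real weights. It would be interesting to know the query complexity when all weights are 0 or 1 and fractional values may be injected. As [4] asks, one would also like bounds in terms of the number of edges of the target.
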